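\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Robustness of Linear Optimization for Near-Separable NMF: \\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near-separable nonnegative matrix factorization (NMF) asks for the few columns of a noisy matrix that generate all the others. Gillis and Luce (JMLR, 2014) introduced a linear programming (LP) model for this problem, whose error tolerance is $\rho$ times the noise level. Their main theorem states that, for every $\rho>0$, the model selects exactly the right columns under a noise bound that does not depend on the rank. We show that this statement is false for every $0<\rho<2$, so it cannot be proved as written. For every $\rho\geq 2$, and for every $\rho$ in the noiseless case, we give a short proof with a better constant. It consists of one separating hyperplane and one convexity argument, and it avoids a step of the published proof that is unjustified even for $\rho\geq 2$. It follows that the original statement holds in full, with its original noise bound, once the algorithm is run with $\max(\rho,2)$ in place of $\rho$.
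\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, linear programming, robustness to noise, separating hyperplane.

\section{Introduction}

Nonnegative matrix factorization (NMF) represents a matrix $M\in\mathbb{R}^{m\times n}_+$ as a product $WH$ with $W\in\mathbb{R}^{m\times r}_+$ and $H\in\mathbb{R}^{r\times n}_+$. Finding the factors is NP-hard \cite{V09}. Arora et al.~\cite{AGKM12} showed that the problem becomes tractable, also under small perturbations, when $M$ is \emph{$r$-separable}, meaning that
\[
M = W\,[I_r,\,H']\,\Pi
\]
for some $H'\geq 0$ and some permutation matrix $\Pi$. The columns of $W$ then occur in $M$, and we call them the \emph{anchors}. They model pure pixels in hyperspectral images, and words specific to one topic in text collections. The task is the following.
\begin{quote}
(Near-Separable NMF) \emph{From $\tilde M=M+N$, where $M$ is $r$-separable and the noise $N$ is small, locate the $r$ anchors.}
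\end{quote}

\paragraph{Notation}
We write $A(i,j)$ for an entry of a matrix $A$, $A(:,j)$ for a column, and $\norm{A}_1=\max_j\norm{A(:,j)}_1$. The all-ones vector is $e$ and the unit vectors are $e_i$. We abbreviate $a_j=\tilde M(:,j)$ and $w_k=W(:,k)$.

\subsection{The Linear Programming Model of Gillis and Luce}

Building on the Hottopixx model of Bittorf, Recht, R\'e and Tropp~\cite{BRRT12}, Gillis and Luce~\cite{GL14} proposed to solve
\begin{align}
\min_{X\in\mathbb{R}^{n\times n}_+} &\quad p^T\diag(X) \nonumber\\
\text{such that} &\quad \norm{\tilde M-\tilde MX}_1\leq\rho\epsilon, \label{LP}\\
&\quad X(i,j)\leq X(i,i)\leq 1 \text{ for all } i,j, \nonumber
\end{align}
and to keep the columns with a large diagonal entry; see Algorithm~\ref{alg}. The feasible set is compact and contains $I_n$, so an optimal solution exists.

\begin{algorithm}[ht!]
\caption{Column selection \cite[Algorithm 2]{GL14}}\label{alg}
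\begin{algorithmic}[1]
\REQUIRE $\tilde M$, the noise level $\epsilon$, $\rho>0$, and $p\in\mathbb{R}^n$ with positive distinct entries.
\ENSURE An estimate $\tilde W$ of $W$.
\STATE Let $X$ be any optimal solution of \eqref{LP}.
\STATE Set $\mathcal{K}=\{\,j \mid X(j,j)>1-\min(1,\rho)/2\,\}$ and $\tilde W=\tilde M(:,\mathcal{K})$.
\end{algorithmic}
\end{algorithm}

Their setting, which is also ours, is as follows.

\begin{assumption}\label{ass}
We have $\tilde M=M+N$ with $\norm{N}_1\leq\epsilon$ and $M=WH$, where $W\geq0$, $H=[I_r,H']\Pi$, and each column of $M$ sums to one. The entries of $H'$ lie in $[0,\beta]$ with $0\leq\beta\leq1$, and
\[
\kappa=\min_{1\leq k\leq r}\ \min_{x\geq0}\ \Big\lVert w_k-\sum_{l\neq k}x_lw_l\Big\rVert_1>0 .
\]
\end{assumption}

The columns of $W$ and $H$ then sum to one, and $\kappa\leq1$. The main theorem of \cite{GL14} (Theorem~1 on arXiv, whose numbering we use; Theorem~2 in the journal) is the following statement.
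\begin{quote}
(GL) \emph{Under Assumption~\ref{ass}, for any $\rho>0$, if
\begin{equation}\label{old}
\epsilon\leq\frac{\kappa(1-\beta)\min(1,\rho)}{5(\rho+2)},
\end{equation}
then Algorithm~\ref{alg} returns exactly $r$ columns, and $\norm{W-\tilde W(:,P)}_1\leq\epsilon$ for some permutation $P$.}
\end{quote}
For $\epsilon>0$, the published argument has three steps \cite[Lemmas 1--3]{GL14}.
\begin{enumerate}
\item It bounds $\norm{X}_1$ and uses this to bound the noiseless residual $M-MX$.
\item It expands that residual in the columns of $W$, estimates the coefficient of $w_k$, and solves for the diagonal entry of the $k$th anchor.
\item For a non-anchor $j$, it replaces $X(:,j)$ by an explicit column with a small $j$th entry, estimates the new residual, and invokes optimality.
\end{enumerate}
The first two steps come from Gillis~\cite{G13} and are reused by Mizutani~\cite{M22}. Pan, Leplat, Ng and Gillis~\cite{PLNG25} follow all three for a related model. Fu and Ma~\cite{FM16} obtain a bound of the same order for a mixed-norm model; see the comparison in \cite[Section 2]{GL18}. We know of no other argument for (GL) itself.

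The third step has a gap. Lowering $X(j,j)$ may violate the constraints $X(j,i)\leq X(j,j)$ in the \emph{other} columns, so the modified matrix need not be feasible. To our knowledge, this has not been pointed out before.

\subsection{Contribution and Outline of the Paper}

We determine the values of $\rho$ for which (GL) holds.
\begin{itemize}
\item It is true for all $\rho\geq2$, with $4\rho+7$ in place of $5(\rho+2)$, and for all $\rho$ when $\epsilon=0$; see Section~\ref{srob}. A single linear functional, applied directly to the noisy data, replaces the passage through $M-MX$ and its expansion. Convexity replaces the residual estimate of the third step.
\item It is false for all $0<\rho<2$, at arbitrarily small positive noise levels; see Section~\ref{sfail}. In that range the algorithm still finds every anchor, but it may return other columns too.
\end{itemize}
The only outside result used in the proofs is the separating hyperplane theorem.

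\section{Robustness Analysis}\label{srob}

Permuting the columns of $\tilde M$ together with the entries of $p$ only relabels the output. We therefore take $\Pi=I_n$, so that the anchors have indices $1,\dots,r$. If several columns of $H$ equal $e_k$, which requires $\beta=1$, we give index $k$ to the one with the smallest entry of $p$.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, let $\rho>0$, and suppose that
\begin{equation}\label{new}
\epsilon\leq\frac{\kappa(1-\beta)}{4\max(1,\rho)+7}.
\end{equation}
Then Algorithm~\ref{alg} returns $\mathcal{K}\supseteq\{1,\dots,r\}$. If $\rho\geq2$ or $\epsilon=0$, or more generally if
\begin{equation}\label{fit}
\norm{\tilde M-\tilde M(:,1{:}r)Z}_1\leq\rho\epsilon\quad\text{for some } Z\in\mathbb{R}^{r\times n}_+,
\end{equation}
then $\mathcal{K}=\{1,\dots,r\}$, and hence $\norm{W-\tilde W}_1\leq\epsilon$.
\end{theorem}
\begin{proof}
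See Appendix~\ref{appA}.
\end{proof}

The bound \eqref{old} implies \eqref{new} for every $\rho>0$. The gain in the constant is enough to recover every instance that (GL) was meant to cover.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} and \eqref{old} hold for some $\rho>0$. Then Algorithm~\ref{alg}, run with parameter $\max(\rho,2)$, returns exactly the $r$ noisy anchors. In particular, (GL) holds as stated for all $\rho\geq2$.
\end{corollary}
\begin{proof}
For $\rho\geq2$, use $5(\rho+2)\geq4\rho+7$. For $\rho<2$, the bound \eqref{old} gives $\epsilon\leq\kappa(1-\beta)/15$, which is \eqref{new} for the parameter $2$.
\end{proof}

\begin{remark}[Smaller values of $\rho$]
Condition \eqref{fit} says that the correct columns fit the data within the tolerance. For example, it holds with $Z=H$ for all $\rho\geq1$ if the anchors carry no noise.
\end{remark}

\begin{remark}[Equal weights]
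The proof needs the entries of $p$ to be distinct only when $\epsilon=0$. For $\epsilon>0$ it also covers the case $p=e$, $\rho=2$ quoted in \cite{PLNG25}.
\end{remark}

\section{Failure for Tolerances Below Twice the Noise Level}\label{sfail}

When \eqref{fit} fails, some data point cannot be fitted by the anchors alone. The LP may then find it cheapest to fit that point with another non-anchor, used at full weight.

\begin{theorem}\label{false}
Let $0<\rho<2$ and $0<\epsilon\leq1/8$. There is a nonnegative $3$-by-$4$ matrix $\tilde M$ with unit column sums that satisfies Assumption~\ref{ass} with $r=2$, $\Pi=I_4$, $\beta=1/2$, $\kappa\geq1/2$ and $\norm{N}_1=\epsilon$, and has the following property. For every positive $p$ with $(2-\rho)p_4>2p_3$, every optimal solution of \eqref{LP} satisfies
\[
\diag(X)=(1-2\rho\epsilon,\ 1-2\rho\epsilon,\ 1,\ 0).
\]
Algorithm~\ref{alg} then returns three columns, so (GL) is false for this $\rho$.
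\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{example}
Take $\rho=1$, the value recommended in \cite{GL14}, with $\epsilon=1/60$ and $p=(1,2,3,7)$. The matrix is
\[
\tilde M=\frac1{240}\begin{pmatrix}120&0&61&62\\0&120&61&62\\120&120&118&116\end{pmatrix}.
\]
The bound \eqref{old} holds, and the optimal diagonal is $(29/30,\,29/30,\,1,\,0)$. Its largest entry belongs to a non-anchor. Changing the threshold, or keeping the $r$ largest entries, therefore does not help.
\end{example}

Choosing $p$ close to $e$ does not restore the statement either.

\begin{theorem}\label{uniform}
Let $0<\rho<2$. There is an $r$ such that, for all sufficiently small $\epsilon>0$, some instance of Assumption~\ref{ass} with $n=2r-1$, $\beta=1/2$ and $\kappa\geq1/2$ makes Algorithm~\ref{alg} return more than $r$ columns for every $p\in[1,2]^n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
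\end{proof}

\section{Conclusion and Further Work}

The rank-independent guarantee of Gillis and Luce is valid exactly for $\rho\geq2$, where it follows from separation and convexity. Our counterexamples are worst-case constructions, and do not contradict the good average performance of $\rho=1$ reported in \cite{GL14}. Two questions seem natural.
\begin{itemize}
\item Under which random noise models does $\rho=1$ give exact recovery?
\item What is the best constant in \eqref{new} for $\rho=2$?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{main}}\label{appA}

Fix $k\leq r$. The open $\ell_1$ ball of radius $\kappa$ around $w_k$ is disjoint from the cone generated by the other columns of $W$. Separating these two convex sets gives a vector $y$ with $\norm{y}_\infty=1$, $y^Tw_k\geq\kappa$ and $y^Tw_l\leq0$ for $l\neq k$. After scaling $y$ down, we have
\begin{equation}\label{sep}
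\norm{y}_\infty\leq1,\qquad y^Tw_k=\kappa,\qquad y^TM(:,j)\leq\kappa H(k,j)\ \text{ for all } j.
\end{equation}

The first lemma tilts this hyperplane so that it separates the noisy anchor from all other noisy columns. That such a separation survives small noise is the geometric idea behind the algorithm of \cite{AGKM12}. The estimate of the column sums is the one in \cite{G13,GL14}. Put
\[
\mu=\kappa(1-\beta)\leq1\qquad\text{and}\qquad D=4\big(\max(1,\rho)+\mu\big).
\]

\begin{lemma}\label{lem1}
Let Assumption~\ref{ass} and \eqref{new} hold with $\epsilon>0$. Every feasible solution $X$ of \eqref{LP} satisfies
\[
1-X(k,k)\leq\frac{(2-\mu)\rho}{D}\ \text{ for all } k\leq r,
\qquad\text{and}\qquad
\norm{X}_1-1\leq\frac{\mu(\rho+2)}{D}.
\]
\end{lemma}
\begin{proof}
Let $u=(1-\epsilon)y-(\kappa\beta+\epsilon)e$, so that $\norm{u}_\infty\leq1+\kappa\beta\leq2-\mu$. For $j\neq k$ we have $y^Ta_j\leq\kappa\beta+\epsilon$ and $e^Ta_j\geq1-\epsilon$, hence $u^Ta_j\leq0$. For the anchor itself,
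\[
u^Ta_k\geq(1-\epsilon)(\kappa-\epsilon)-(\kappa\beta+\epsilon)(1+\epsilon)
=\mu-(2+\kappa+\kappa\beta)\epsilon\geq\mu-(4-\mu)\epsilon .
\]
Applying $u$ to the $k$th residual therefore gives
\begin{equation}\label{key}
\big(1-X(k,k)\big)\big(\mu-(4-\mu)\epsilon\big)\leq u^T\big(a_k-\tilde MX(:,k)\big)\leq(2-\mu)\rho\epsilon .
\end{equation}
Applying $e$ to the $i$th residual gives $(1-\epsilon)\norm{X(:,i)}_1\leq e^T\tilde MX(:,i)\leq1+\epsilon+\rho\epsilon$, and so $\norm{X}_1-1\leq(\rho+2)\epsilon/(1-\epsilon)$. Both claims follow, because $\mu\leq1$ and \eqref{new} imply
\[
\mu(1-\epsilon)\geq\mu-(4-\mu)\epsilon\geq\big(4\max(1,\rho)+3+\mu\big)\epsilon\geq D\epsilon. \qedhere
\]
\end{proof}

The second lemma lowers a whole row of $X$ at once. Its last step, which turns row maxima into diagonal entries, is the device behind the equivalence of two sparse regression models in \cite[Theorem 2]{GL18}.

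\begin{lemma}\label{lem2}
Suppose \eqref{fit} holds. Let $X$ be an optimal solution of \eqref{LP} and let $d=\diag(X)$. If $j>r$ and $d_j>0$, then $d_j+d_k\leq\norm{X}_1$ for some $k\leq r$.
\end{lemma}
\begin{proof}
The set $F_i=\{x\geq0\mid\norm{a_i-\tilde Mx}_1\leq\rho\epsilon\}$ is convex. It contains $X(:,i)$, $e_i$ and, by \eqref{fit}, a vector $z_i$ supported on $\{1,\dots,r\}$.

Suppose the claim fails. Then every column $i$ with $X(j,i)=d_j$ has $X(k,i)<d_k$ for all $k\leq r$. Move each such column slightly towards $z_i$. Its first $r$ entries stay below those of $d$, its other entries do not increase, and its $j$th entry decreases. The vector $d'$ of row maxima of the new matrix thus satisfies $d'\leq d$ and $d'_j<d_j$.

Next, move every column $i$ towards $e_i$ until its $i$th entry equals $d'_i$, which is possible since $d'_i\leq1$. No off-diagonal entry increases, and column $i$ remains in $F_i$. The result is feasible for \eqref{LP} and has cost $p^Td'<p^Td$, a contradiction.
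\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
If $\rho\geq2$ or $\epsilon=0$, then \eqref{fit} holds with $Z=H$, since the residual $N-N(:,1{:}r)H$ has norm at most $2\epsilon$. Let $X$ be optimal and let $d=\diag(X)$.

Suppose $\epsilon>0$. For $k\leq r$, Lemma~\ref{lem1} gives $1-d_k<\rho/(2\max(1,\rho))=\min(1,\rho)/2$, so $k\in\mathcal{K}$. If \eqref{fit} holds and $j>r$, then either $d_j=0$ or, by the two lemmas, for some $k\leq r$,
\[
d_j\leq(\norm{X}_1-1)+(1-d_k)\leq\frac{\mu(\rho+2)+(2-\mu)\rho}{D}=\frac{2(\rho+\mu)}{D}\leq\frac12 .
\]
In both cases $j\notin\mathcal{K}$.

Suppose $\epsilon=0$. Anchors may now be repeated, and we compare costs as in \cite{BRRT12,GL14}. Since $M=MX$, the columns of $X$ sum to one, and \eqref{sep} gives $1\leq\sum_jH(k,j)X(j,k)$ for each $k\leq r$. Hence $X(:,k)$ is supported on $C_k=\{j\mid H(k,j)=1\}$, and $\sum_{j\in C_k}d_j\geq1$. The sets $C_k$ are disjoint, and $k$ is the unique cheapest index in $C_k$. Thus $p^Td\geq p_1+\dots+p_r$, with equality only for $d=e_1+\dots+e_r$. The feasible matrix $\left(\begin{smallmatrix}H\\0\end{smallmatrix}\right)$ attains this cost, so $\mathcal{K}=\{1,\dots,r\}$.
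\end{proof}

\section{Proof of Theorem~\ref{false}}\label{appB}

\begin{proof}[\textbf{Proof of Theorem~\ref{false}}]
Let $c=(\frac14,\frac14,\frac12)^T$, $v=(\frac14,\frac14,-\frac12)^T$ and $q=(2-\rho)\epsilon<\frac14$. The columns of $\tilde M$ are
\[
a_1=(\tfrac12,0,\tfrac12)^T,\qquad a_2=(0,\tfrac12,\tfrac12)^T,\qquad a_3=c+qv,\qquad a_4=c+2\epsilon v .
\]
They are nonnegative and sum to one. We have $\tilde M=WH+N$ with
\[
W=[a_1+\epsilon v,\ a_2+\epsilon v],\qquad
H=\begin{pmatrix}1&0&\frac12&\frac12\\[2pt]0&1&\frac12&\frac12\end{pmatrix},\qquad
N=\epsilon v\,(-1,\,-1,\,1-\rho,\,1).
\]
Here $W$ is nonnegative with unit column sums, $\beta=\frac12$ and $\norm{N}_1=\epsilon$. For $g=(1,-1,0)^T$ and $f=(1,1,-1)^T$,
\[
g^TW=(\tfrac12,-\tfrac12),\qquad g^T\tilde M=(\tfrac12,-\tfrac12,0,0),\qquad f^T\tilde M=\epsilon\,(0,\,0,\,2-\rho,\,2).
\]
The first identity shows that $\kappa\geq\frac12$.

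Let $X$ be feasible, $d=\diag(X)$ and $\delta=2\rho\epsilon$. Apply $g$, $-g$ and $f$ to the residuals of columns $1$, $2$ and $4$ respectively, and use $X(3,4)\leq d_3$. This gives
\[
d_1\geq1-\delta,\qquad d_2\geq1-\delta,\qquad d_3+\frac{2}{2-\rho}\,d_4\geq1 .
\]
Since $p_4>2p_3/(2-\rho)$, it follows that $p^Td\geq(p_1+p_2)(1-\delta)+p_3$, with equality only for $d=(1-\delta,1-\delta,1,0)$. Equality is attained by
\[
X=\begin{pmatrix}1-\delta&0&0&0\\0&1-\delta&0&0\\ s&s&1&1\\0&0&0&0\end{pmatrix},
\qquad s=\frac{\delta}{1-q}<\frac23 .
\]
To see that this matrix is feasible, put $t=s(1+q)/4\leq\delta/2$. The residual of the first column is $\delta a_1-sa_3=(\delta/2-t,\,-t,\,0)^T$, which has norm $\delta/2=\rho\epsilon$. The second column is symmetric, and the last two residuals are $0$ and $\rho\epsilon v$.

Finally, $\delta\leq\rho/4<\min(1,\rho)/2$, so $\mathcal{K}=\{1,2,3\}$. As $\kappa(1-\beta)\geq\frac14$, the bound \eqref{old} holds for all sufficiently small $\epsilon$, which refutes (GL).
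\end{proof}

\section{Proof of Theorem~\ref{uniform}}\label{appC}

We replace the expensive fourth column of the previous construction by many columns, which can all use one common column but can hardly use each other.

\begin{proof}[\textbf{Proof of Theorem~\ref{uniform}}]
Let $\theta=1-\min(1,\rho)/2$ be the threshold. Fix $\lambda\in(\theta,1)$, put $\gamma=(1-\rho/2)(1-\theta/\lambda)>0$, and choose $r$ with $(r-2)\gamma>2$. In $\mathbb{R}^{r+1}$, define for $1\leq k\leq r$
\[
a_k=\frac{e_k+e_{r+1}}2,\qquad c=\frac{a_1+a_2}2,\qquad v=\frac{e_1+e_2}4-\frac{e_{r+1}}2,\qquad w_k=a_k+\epsilon v .
\]
The other $r-1$ columns of $\tilde M$, labelled $0,3',\dots,r'$, are
\[
a_0=c+\frac{2-\rho}{\lambda}\,\epsilon v,\qquad a_{k'}=\lambda c+(1-\lambda)a_k+2\epsilon v\quad(3\leq k\leq r).
\]
Their noiseless versions are obtained by changing the coefficient of $v$ to $\epsilon$. For small $\epsilon$, all these vectors $a_j$ and $w_k$ are nonnegative and sum to one. Since $\lambda>\max(\frac12,1-\frac\rho2)$, we have $\beta=\frac12$ and $\norm{N}_1=\epsilon$. Testing with $\pm(e_1-e_2)$ and with $e_3,\dots,e_r$ shows that $\kappa\geq\frac12$.

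Let $X$ be optimal and $d=\diag(X)$. The constants in $O(\cdot)$ depend only on $\rho$, $\lambda$ and $r$. The anchors are selected by Theorem~\ref{main}, and \eqref{key} gives $d_k\geq1-O(\epsilon)$ for $1\leq k\leq r$. Representing $a_0,\dots,a_r$ by themselves and each $a_{k'}$ by $\lambda a_0+(1-\lambda)a_k$ is feasible, and costs $p_0+\dots+p_r$. Because $p\in[1,2]^n$, optimality yields
\begin{equation}\label{budget}
\sum_{k=3}^r d_{k'}\leq2+O(\epsilon).
\end{equation}

For distinct $k,l\in\{3,\dots,r\}$, the $l$th entry of $a_{k'}$ is zero and that of $a_{l'}$ is $(1-\lambda)/2$. Hence $X(l',k')=O(\epsilon)$. The vector $f=(1,\dots,1,-1)^T$ is orthogonal to $a_1,\dots,a_r$, and $f^Tv=1$. Applying it to the residual of column $k'$ and dividing by $\epsilon$ gives
\[
2-\frac{2-\rho}{\lambda}\,d_0-2d_{k'}-O(\epsilon)\leq\rho .
\]
If $d_0\leq\theta$, then $d_{k'}\geq\gamma-O(\epsilon)$ for every $k\geq3$, which contradicts \eqref{budget} for small $\epsilon$. So column $0$ is selected as well.
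\end{proof}

\end{document}
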